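# THE BULK SPECTRUM OF RANDOM GEOMETRIC GRAPHS OF DIVERGING DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graphon Fourier Transform (WFT) predicts any fixed number of frequencies of a large graph, but the Graph Fourier Transform (GFT) has $n$ of them. We find the limiting distribution of all these frequencies for random geometric graphs. The $n$ nodes are uniform on a torus of fixed dimension $d\ge2$, and the connection radius $r$ is either fixed in $(0,1/2)$ or tends to zero with $\Delta=nr^d\to\infty$. For the Euclidean distance, the adjacency eigenvalues divided by $\Delta^{(d-1)/2d}$ have a symmetric, absolutely continuous limit law that depends only on $d$ and has tail exponent $2d/(d+1)$. For the maximum distance, the scale is $(\log\Delta)^{d-1}$ and the limit is an explicit Cauchy law. In both cases, for $r^{-d}\ll j\le n$, a typical one of the first $j$ graphon modes keeps its frequency in the GFT if and only if $j=o(n)$.

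## 1. Introduction

A sensor network is often modeled by scattering nodes at random and linking those within a given range. To reuse a spectral analysis across deployments, one needs to know which features of the spectrum are common to all of them. Ruiz, Chamon and Ribeiro [1] take these geometric graphs as their opening example and propose the graphon as the common object. Their convergence theorem for the GFT, and its extension to repeated eigenvalues [2], concern frequencies of fixed index. They leave open how far along the spectrum the graphon remains valid, and what replaces it afterwards.

For graphs with independent edges, the bulk of the spectrum is described by the semicircle law and its variants. To our knowledge, no counterpart was known for geometric graphs of fixed dimension and diverging degree. Existing limit theorems divide the adjacency matrix by the number of nodes or by the degree [3, 4, 5, 6], which sends almost every eigenvalue to zero. Nondegenerate limits are known for bounded mean degree [4], with recent work on fluctuations in [7], and for kernel matrices whose dimension grows with $n$ [8]. Physical approximations and simulations appear in [9, 10].

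In this paper we identify the scale of the bulk and prove that its distribution converges. The answer depends strongly on the shape of the neighborhoods. Round neighborhoods give a polynomial scale and a heavy-tailed law (Theorem 2). Square neighborhoods give a logarithmic scale and the Cauchy law, and the GFT of a typical bulk graphon mode is spread over a Cauchy profile (Theorem 3). Theorem 1 shows that typical graphon modes keep their frequencies exactly as long as their index is $o(n)$. These three results are for uniform points on the torus. Theorem 4 treats arbitrary densities on $\mathbb R^d$, for vanishing radius and, in the round case, also for fixed radius.

Several tools are borrowed. The expansion of moments over partitions is the one used for random Vandermonde matrices in [11]. Truncation follows the practice for heavy-tailed matrices [12], and our use of spectral averaging follows the treatment of random Toeplitz matrices in [13]. Sums of rank-one matrices in independent directions are classical [14] and are known to produce free infinitely divisible laws, including the Cauchy law [15]. Here the directions are dependent and the coefficients are deterministic, so the needed cancellation has to come from the geometry (Lemmas 3 and 4). The exponent $(d-1)/2d$ is familiar from discrepancy theory [16].

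## 2. Geometric Graphs and Their Graphons

Fix $d\ge2$ and let $u_1,\dots,u_n$ be independent and uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Distinct nodes are adjacent when their distance is at most $r$, and $A$ is the adjacency matrix. The *round model* uses the Euclidean distance and the *square model* uses the maximum distance. Limits are taken along any sequence of pairs $(n,r)$ such that
$$\Delta:=nr^d\to\infty,\qquad\text{and either } r\in(0,1/2)\text{ is fixed or } r\to0. \tag{1}$$
The mean degree is asymptotically a constant multiple of $\Delta$.

The graphon is $W(u,v)=\mathbf 1\{\operatorname{dist}(u,v)\le r\}$. Its eigenfunctions are the modes $e_k(u)=e^{2\pi \mathrm{i}k\cdot u}$, $k\in\mathbb Z^d$. In the round model, the eigenvalue of $e_k$, $k\neq 0$, is $w_k=r^{d/2}|k|^{-d/2}J_{d/2}(2\pi r|k|)$. The standard estimates for Bessel functions give $|w_k|\le Cr^{(d-1)/2}|k|^{-(d+1)/2}$ and, for $r|k|\ge1$,
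$$w_k=\frac{r^{(d-1)/2}}{\pi|k|^{(d+1)/2}}\Big[\cos\Big(2\pi r|k|-\frac{(d+1)\pi}4\Big)+O\Big(\frac1{r|k|}\Big)\Big]. \tag{2}$$
In the square model,
$$w_k=\prod_{i=1}^d\frac{\sin(2\pi rk_i)}{\pi k_i}, \tag{3}$$
where a factor with $k_i=0$ equals $2r$.

Let $\Theta$ be a uniform angle and $\omega_d$ the volume of the Euclidean unit ball. Put $\kappa=\lim_{K\to\infty}K^{-1}\sum_{k=1}^K|\sin2\pi rk|$ if $r$ is fixed, and $\kappa=2/\pi$ if $r\to0$. Define
$$\gamma=\frac{(2/\pi)^{d-1}\kappa^d}{(d-1)!}. \tag{4}$$
The remaining parameters are as follows.

| | Round model | Square model |
|---|---|---|
| Bulk scale $s$ | $\Delta^{(d-1)/2d}$ | $(\log\Delta)^{d-1}$ |
| Tail exponent $\alpha$ | $2d/(d+1)$ | $1$ |
| Tail constant $c$ | $\omega_d\,\pi^{-\alpha}\,\mathbb E(\cos\Theta)_+^\alpha$ | $\gamma/\pi$ |
| Mode count $N(t)$, $0<t<\Delta$ | $r^{-d}(\Delta/t)^\alpha$ | $r^{-d}(\Delta/t)\log^{d-1}(\Delta/t)$ |

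In both models $N$ is decreasing, and $N(xs)/n\to x^{-\alpha}$ for each fixed $x>0$.

## 3. Sampled Modes and Their Fourier Transforms

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$ and $\sigma_1\ge\sigma_2\ge\dots$ the positive eigenvalues of $W$. Let $\Lambda_j\subset\mathbb Z^d$ index the modes belonging to $\sigma_1,\dots,\sigma_j$, with ties broken deterministically.

**Definition 1 (Spectral distribution).** For a Hermitian $n\times n$ matrix $X$, the measure $\mu_X$ puts mass $1/n$ at each eigenvalue of $X$.

Sampling $e_k$ at the nodes gives the graph signal $v_k=n^{-1/2}(e_k(u_i))_{i\le n}$. It is a unit vector, and
$$\mathbb E|v_k^*v_{k'}|^2=1/n\qquad(k\ne k'). \tag{5}$$
Its GFT $\hat v_k$ is its coordinate vector in an orthonormal eigenbasis of $A$.

**Definition 2 (Spectral line).** The spectral line of mode $k$ is the probability measure $\rho_k=\sum_{l=1}^n|[\hat v_k]_l|^2\delta_{\lambda_l}$.

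The line does not depend on the choice of eigenbasis. The WFT predicts that it is concentrated at $nw_k$.

For a finitely supported real sequence $b=(b_k)_{k\in\mathbb Z^d}$, we write
$$H(b)=\sum_k b_k\,v_kv_k^* .$$
We use $\|\cdot\|_F$ for the Frobenius norm. Convergence of random measures means weak convergence in probability.

## 4. The GFT Follows the WFT on $o(n)$ Modes

**Theorem 1 (Range of the graphon).** *Assume (1), in either model. Let $j\le n$ satisfy $r^dj\to\infty$, and let $k$ be uniform on $\Lambda_j$, independently of the graph.*

*(i) If $j=o(n)$, then $\lambda_j/(n\sigma_j)\to1$ in probability, and*
$$\rho_k\big(\{\lambda:|\lambda/(nw_k)-1|>\epsilon\}\big)\to0\quad\text{in probability, for every }\epsilon>0. \tag{6}$$

*(ii) If $j/n$ does not tend to zero, then (6) fails.*

The same statements hold at the negative end of the spectrum, with the same proof. Thus, as in classical sampling, $n$ samples resolve any number of modes that is small compared with $n$.

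*Proof of Theorem 1.* We first split the graphon spectrum into three bands around a threshold $t$.

**Lemma 1.** *Let $t\ge s$ and $t/\Delta\to0$. Put $x_k=nw_k/t$ and $N=N(t)$.*

*(a) For every $x>0$ and either sign, $\#\{k:\pm x_k>x\}/N\to cx^{-\alpha}$.*

*(b) For every integer $M\ge2$ there are real sequences with $x_k=a_k+b_k+h_k$, and a set $\Omega\supset\operatorname{supp}b$, such that for large $n$*
$$|\operatorname{supp}a|+\sum_kh_k^2\le\epsilon_MN,\qquad |\Omega|\le C_MN,\qquad |b_k|\le C_M,\qquad\Big|\sum_k(a_k+b_k)\Big|\le \frac{Cn}t .$$
*Here $\epsilon_M\to0$ as $M\to\infty$.*

The proof is in Appendix A.

Every diagonal entry of $H(a+b)$ equals $\delta=n^{-1}\sum_k(a_k+b_k)$, which tends to zero. By Parseval's identity, each off-diagonal entry of $A/t-H(a+b)$ has mean square $n^{-2}\sum_kh_k^2$. Hence
$$A/t+\delta I=H(b)+H(a)+E,\qquad \operatorname{rank}H(a)\le\epsilon_MN,\qquad\mathbb E\|E\|_F^2\le\epsilon_MN. \tag{7}$$
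For $\operatorname{Im}z>0$ put $R(z)=(A/t+\delta-z)^{-1}$. Removing $H(a)$ changes this resolvent by a matrix of rank at most $\epsilon_MN$ and norm at most $2/\operatorname{Im}z$. Removing $E$ changes it by at most $\|E\|_F/(\operatorname{Im}z)^2$ in Frobenius norm. Therefore
$$\mathbb E\|R(z)-(H(b)-z)^{-1}\|_F^2\le C_z\epsilon_MN. \tag{8}$$

*Part (i).* Let $t/s\to\infty$ and $t/\Delta\to0$, so that $N=o(n)$. Let $V$ have columns $v_k$, $k\in\Omega$, and let $B=\operatorname{diag}(b_k)$. By (5),
$$\mathbb E\|V^*V-I\|_F^2\le|\Omega|^2/n=o(N).$$
Write the polar decomposition $V=Q(I+X)$, where $Q$ has orthonormal columns and $X\succeq-I$ is Hermitian. For $x\ge-1$, both $|x|$ and $x^2$ are at most $|(1+x)^2-1|$. Since $H(b)-QBQ^*=Q(XB+BX+XBX)Q^*$, we get
$$\mathbb E\|V-Q\|_F^2+\mathbb E\|H(b)-QBQ^*\|_F^2=o(N). \tag{9}$$

A Hermitian matrix $Y$ is the sum of a matrix of norm at most $\eta$ and a matrix of rank at most $\eta^{-2}\|Y\|_F^2$. Apply this to the errors in (7) and (9). By Weyl's inequalities, the number of eigenvalues of $A/t$ above $x>0$ agrees with $\#\{k:b_k>x\}$, up to an $O(\eta)$ change in $x$ and an error of expectation $O(\epsilon_MN/\eta^2)+o(N)$. Lemma 1(b) gives the same comparison between $(b_k)$ and $(x_k)$. Letting $n\to\infty$, $M\to\infty$ and $\eta\to0$ in this order, Lemma 1(a) yields
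$$\#\{l:\lambda_l>xt\}/N(t)\to cx^{-\alpha}\quad\text{in probability.} \tag{10}$$

Now choose $t$ with $N(t)=j$. The assumptions on $j$ give $t/s\to\infty$ and $t/\Delta\to0$. By (10) and Lemma 1(a), both $\lambda_j/t$ and $n\sigma_j/t$ tend to $x_0=c^{1/\alpha}$. This proves the first claim.

The columns of $Q$ are eigenvectors of $QBQ^*$ with eigenvalues $b_k$. So (8) and (9) give
$$\mathbb E\sum_{k\in\Omega}\big\|\big(R(\mathrm i)-(b_k-\mathrm i)^{-1}\big)v_k\big\|^2\le C\epsilon_MN+o(N).$$
Let $k$ be uniform on $\Lambda_j$ and fix $\eta<x_0/2$. Outside an event of probability $\epsilon_M(1+\eta^{-2})$, we have $a_k=0$ and $|h_k|\le\eta$. In that case $k\in\Omega$ and $|b_k-x_k|\le\eta$. Taking limits in the same order,
$$\int\Big|\frac1{\lambda/t+\delta-\mathrm i}-\frac1{x_k-\mathrm i}\Big|^2d\rho_k(\lambda)\to0\quad\text{in probability.}$$
By Lemma 1(a), $x_k$ is tight in $(0,\infty)$, and (6) follows.

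*Part (ii).* We need the following moment formula, proved in Appendix B. Call a linear form $\ell(y)=\sum_{i\le g} m_iy_i$ in vector variables $y_1,\dots,y_g$ *admissible* if $m_i\in\{0,\pm1\}$ and $\sum_im_i=1$. Distinct admissible forms are never proportional.

**Lemma 2.** *To each partition $\mathcal P$ of $\{1,\dots,p\}$ one can attach admissible forms $\ell_1,\dots,\ell_p$ in $g=p-|\mathcal P|+1$ variables, among which all the coordinates $y_1,\dots,y_g$ occur, with the following properties.*

*(a) If $b^1,\dots,b^p$ are bounded by $C$ and supported on a set of at most $Cn$ points, then*
$$\frac1n\mathbb E\operatorname{tr}H(b^1)\cdots H(b^p)=\sum_{\mathcal P}\frac1{n^{g}}\sum_{y\in(\mathbb Z^d)^g}\prod_{e=1}^pb^e_{\ell_e(y)}+O_{p,C}(1/n). \tag{11}$$
*The term of $\mathcal P$ has absolute value at most $C^{p+g}$.*

*(b) Every $\ell_e$ is a coordinate if and only if $\mathcal P$ is noncrossing. In that case, grouping the indices $e$ according to $\ell_e$ gives another noncrossing partition, and this map is a bijection of the noncrossing partitions.*

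Pass to a subsequence with $j/n\to\theta>0$, take $t=s$, and suppose that (6) holds. Choose disjoint compact intervals $I_1,I_2\subset((c/\theta)^{1/\alpha},\infty)$ of positive length. By Lemma 1(a), the sets $\Omega_i=\{k:x_k\in I_i\}$ have size of order $n$ and eventually lie in $\Lambda_j$.

Let $V_i$ have columns $v_k$, $k\in\Omega_i$. Let $\Pi_1,\Pi_2$ be the spectral projections of $A/s$ on disjoint neighborhoods of $I_1,I_2$. By (6), $\mathbb E\|V_i-\Pi_iV_i\|_F^2=o(n)$. Since $\Pi_1\Pi_2=0$,
$$Y:=V_1^*V_2=(V_1-\Pi_1V_1)^*V_2+V_1^*\Pi_1(V_2-\Pi_2V_2).$$
The Cauchy–Schwarz inequality gives $\mathbb E\operatorname{tr}|Y|=o(n)$. By Lemma 2,
$$\mathbb E\operatorname{tr}|Y|^4=\mathbb E\operatorname{tr}\big(H(\mathbf 1_{\Omega_1})H(\mathbf 1_{\Omega_2})\big)^2=O(n).$$
Hölder's inequality then gives $\mathbb E\|Y\|_F^2=o(n)$. But by (5), this expectation equals $|\Omega_1||\Omega_2|/n$, which has order $n$. This is a contradiction. ∎

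## 5. The Bulk Spectrum Converges

The frequencies covered by Theorem 1(i) are a vanishing fraction of the spectrum. We now describe the rest.

**Theorem 2 (Round neighborhoods).** *Assume (1) in the round model. Then $\mu_{A/s}$ converges to a deterministic probability measure $\mu_d$ that depends only on $d$. This measure is symmetric and absolutely continuous, and*
$$\mu_d((x,\infty))\sim c\,x^{-2d/(d+1)}\qquad(x\to\infty).$$

**Theorem 3 (Square neighborhoods).** *Assume (1) in the square model, and let $\mathcal C_\gamma$ be the Cauchy law with density $\gamma/(\pi(x^2+\gamma^2))$.*

*(i) $\mu_{A/s}$ converges to $\mathcal C_\gamma$.*

*(ii) Let $j/n\to\theta\in(0,\infty)$, and let $k$ be uniform on $\Lambda_j$, independently of the graph. Then the image of $\rho_k$ under $\lambda\mapsto(\lambda-nw_k)/s$ converges to $\mathcal C_\gamma$.*

Three consequences deserve mention. First, typical eigenvalues are much smaller than their root mean square, which has order $\sqrt\Delta$. This is why the normalization used for independent edges does not reveal the bulk.

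Second, neither limit has atoms. Hence, with high probability, every interval of a given length $o(s)$ contains $o(n)$ eigenvalues. In particular, the largest multiplicity is $o(n)$.

Third, in the square model the error of the graphon prediction is explicit. Theorem 3(i) and Lemma 1(a) give, in probability,
$$\frac{\lambda_j}{n\sigma_j}\to\pi\theta\cot(\pi\theta)\qquad\text{when } j/n\to\theta\in(0,1/2).$$
The width $\gamma$ also depends on the arithmetic of a fixed radius: $\kappa=2/\pi$ for irrational $r$, whereas $\kappa=1/2$ for $r=1/4$.

Both proofs start from the same reduction. Take $t=s$ in Lemma 1, so that $N\sim n$. For Hermitian $X,Y$, the Lévy distance between $\mu_X$ and $\mu_Y$ is at most $\operatorname{rank}(X-Y)/n$, and also at most $(\|X-Y\|_F^2/n)^{1/3}$ [17, Appendix A]. By (7), the expected Lévy distance between $\mu_{A/s}$ and $\mu_{H(b)}$ is $O(\epsilon_M^{1/3})+o(1)$.

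Moving one node changes $H(b)$ by rank at most two, and so changes its spectral distribution function by at most $2/n$. By the bounded differences inequality, $\mu_{H(b)}$ concentrates around its mean. It therefore suffices to show that
$$\mathbb E\mu_{H(b)}\to\mu^M\quad\text{for some probability measure }\mu^M\text{ and each }M. \tag{12}$$
Indeed, $(\mu^M)$ is then a Cauchy sequence in the Lévy metric, which is complete, and $\mu_{A/s}$ converges to $\lim_M\mu^M$.

### 5.1. Round neighborhoods

*Proof of Theorem 2.* Put $L=n^{1/d}$. Fix a smooth radial function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. The middle band constructed in Appendix A is
$$b_k=m(k/L)\Big[\cos\Big(2\pi r|k|-\frac{(d+1)\pi}4\Big)+o(1)\Big],\qquad m(\xi)=\frac{\psi(\xi/M)-\psi(M\xi)}{\pi|\xi|^{(d+1)/2}}, \tag{13}$$
uniformly in $k$. The next lemma, proved in Appendix C, shows that the phases in (13) behave as if they were independent.

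**Lemma 3.** *Let $d\ge2$, let $r\in(0,1/2)$ be fixed or tend to zero, and let $rL\to\infty$. Let $\Phi(y)=\sum_\ell q_\ell|\ell(y)|$, where the sum is over distinct admissible forms and the integers $q_\ell$ are not all zero. Then, for every continuous compactly supported $F$ on $\mathbb R^{dg}$,*
$$L^{-dg}\sum_{y\in\mathbb Z^{dg}}F(y/L)\,e^{2\pi \mathrm ir\Phi(y)}\to0 .$$

*Convergence.* Insert (13) into (11) and expand the cosines into exponentials. By Lemma 3, a term survives only if the phases cancel separately for each distinct form. Let $p(\ell)$ be the number of indices $e$ with $\ell_e=\ell$. The $p$-th moment of $\mathbb E\mu_{H(b)}$ then converges to
$$\sum_{\mathcal P}\int_{\mathbb R^{dg}}\prod_{\ell\in\{\ell_1,\dots,\ell_p\}}\Big(m(\ell(y))^{p(\ell)}\;\mathbb E\cos^{p(\ell)}\Theta\Big)\,dy. \tag{14}$$
There are at most $p^p$ partitions, so (14) is at most $(C_Mp)^p$. Carleman's condition holds, and this proves (12).

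The measure $\mu^M$ has moments (14), which do not involve $r$. For odd $p$ some $p(\ell)$ is odd, so $\mu^M$ is symmetric. Hence $\mu_d:=\lim_M\mu^M$ is symmetric and depends only on $d$.

*Absolute continuity.* Let $\tilde b_k=m(k/L)\cos\Theta_k$, where the $\Theta_k$ are independent uniform angles, independent of the nodes. Put $\tilde H=H(\tilde b)$ and apply (11) conditionally on the angles. Only $O(n^{g-1})$ of the contributing $y$ make two distinct forms take the same value. So the moments of $\mathbb E\mu_{\tilde H}$ also converge to (14), and $\mathbb E\mu_{\tilde H}\to\mu^M$.

We use the spectral averaging identity [18]. For a Hermitian matrix $H_0$, a unit vector $v$ and a Borel set $S\subset\mathbb R$ of Lebesgue measure $|S|$,
$$\int_{\mathbb R}v^*\mathbf 1_S(H_0+yvv^*)v\,dy=|S|.$$
The integrand lies in $[0,1]$, so its $L^3$ norm is at most $|S|^{1/3}$. The density of $\cos\Theta$ belongs to $L^{3/2}$. Integrating over $\Theta_k$ alone and applying Hölder's inequality gives
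$$\mathbb E\,v_k^*\mathbf 1_S(\tilde H)v_k\le C\big(|S|/m(k/L)\big)^{1/3}.$$

Fix $K$ with $2\le K\le M$ and let $\Gamma=\{k:L\le|k|\le KL\}$. On $\Gamma$ we have $m(k/L)\ge\pi^{-1}K^{-(d+1)/2}$, regardless of $M$. The matrix $T=(n/|\Gamma|)H(\mathbf 1_\Gamma)$ has unit diagonal, and $\mathbb E\|T-I\|_F^2\le n^2/|\Gamma|\le CnK^{-d}$. Consequently
$$\mathbb E\mu_{\tilde H}(S)\le\frac1n\mathbb E\operatorname{tr}\big(T\mathbf 1_S(\tilde H)\big)+\frac{\mathbb E\|T-I\|_F}{\sqrt n}\le C_K|S|^{1/3}+CK^{-d/2}.$$
For open $S$, this bound passes to the weak limits $n\to\infty$ and then $M\to\infty$. Covering a null set by open sets of small measure, and then letting $K\to\infty$, shows that $\mu_d$ is absolutely continuous.

*The tail.* Let $x_i\to\infty$. For each fixed $i$, $n^{-1}\#\{l:\lambda_l>x_is\}\to\mu_d((x_i,\infty))$ in probability. Let $i=i(n)$ increase through all large integers, so slowly that $x_is/\Delta\to0$ and the error in this convergence, multiplied by $x_i^\alpha$, still tends to zero in probability. Apply (10) with $t=x_is$, for which $N(t)=nx_i^{-\alpha}$. It gives $x_i^\alpha\mu_d((x_i,\infty))\to c$. ∎

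### 5.2. Square neighborhoods

*Proof of Theorem 3.* Here the middle band is a union of boxes of many different shapes, and a sum of two or more of its points rarely stays inside it. The following lemma is proved in Appendix D.

**Lemma 4.** *In the square model with $t=s$, the bands of Appendix A have the following properties.*

*(a) Every subsequence has a further subsequence along which, for each $M$, $n^{-1}\sum_{k\in\Omega}\delta_{b_k}$ converges weakly to a finite symmetric measure $\nu_M$. On $\mathbb R\setminus\{0\}$, the measures $\nu_M$ increase to $\gamma\,dx/(\pi x^2)$.*

*(b) If $\ell$ is admissible and is not a coordinate, and $y_1,\dots,y_g$ are independent and uniform on $\Omega$, then $\mathbb P(\ell(y)\in\Omega)\to0$.*

It suffices to prove the theorem along a subsequence as in (a).

*Part (i).* By Lemmas 2(b) and 4(b), the crossing partitions contribute $o(1)$ to (11). This holds uniformly over bounded sequences supported on $\Omega$. Hence
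$$\frac1n\mathbb E\operatorname{tr}H(b)^p\to\sum_{\mathcal Q\in NC(p)}\ \prod_{D\in\mathcal Q}\int x^{|D|}\,d\nu_M(x),$$
where $NC(p)$ is the set of noncrossing partitions. These are the moments of the free compound Poisson law $\mu^M$ with jump measure $\nu_M$. That law has compact support, which proves (12). Its Stieltjes transform $G_M(z)=\int(x-z)^{-1}d\mu^M(x)$ satisfies the Marchenko–Pastur equation [14, 19]
$$z=-\frac1{G_M(z)}+\int\frac{x\,d\nu_M(x)}{1+xG_M(z)},\qquad\operatorname{Im}z>0 .$$

By the reduction following (12), $G_M(z)\to G(z)$, the Stieltjes transform of the limit law, and $\operatorname{Im}G(z)>0$. Since $\nu_M$ is symmetric, the integrand can be replaced by $-x^2G_M/(1-x^2G_M^2)$. For fixed $z$ this is $O(\min(x^2,1))$, uniformly in $M$. Dominated convergence gives
$$z=-\frac1G-\frac\gamma\pi\int_{\mathbb R}\frac{G\,dx}{1-x^2G^2}=-\frac1G-\mathrm i\gamma .$$
The last integral equals $\mathrm i\pi$ for $G$ on the positive imaginary axis, and hence on the whole upper half-plane by analyticity. Thus $G(z)=-1/(z+\mathrm i\gamma)$, which is the Stieltjes transform of $\mathcal C_\gamma$.

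*Part (ii).* Put $Y_{k,p}=v_k^*H(b)^pv_k$. Apply (11) to $H(\phi)H(b)^p$, where $\phi$ is any deterministic sequence supported on $\Omega$ with values in $[-1,1]$. Uniformly in $\phi$, this gives
$$\frac1n\sum_{k\in\Omega}\phi_k\big(\mathbb EY_{k,p}-P_p(b_k)\big)\to0,\qquad P_p(x)=\sum_{\mathcal Q\in NC(p+1)}x^{|D_1|-1}\prod_{D\ne D_1}\int y^{|D|}d\nu_M(y),$$
where $D_1$ is the block containing $1$. Choosing $\phi_k$ to be the sign of the bracket shows that the average of its absolute value tends to zero.

Next, $\operatorname{Var}Y_{k,p}=O(1/n)$ uniformly in $k$. To see this, expand $Y_{k,p}$ as $n^{-p-1}$ times a sum over walks of length $p$ on the nodes, with a frequency in $\Omega$ on each step. Walks with no common node are independent. Two walks that meet, and visit $q$ nodes in total, form a connected multigraph with $2p$ edges. Integration over the nodes prescribes the net frequency flow at each vertex, which leaves at most $|\Omega|^{2p-q+1}$ assignments. Each pattern of coincidences therefore contributes $O(n^{-2p-2}\,n^q\,n^{2p-q+1})=O(1/n)$. The same count, applied to the two walks separately, bounds the corresponding product of expectations.

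So for $k$ uniform on $\Omega$ and each $p$, we have $Y_{k,p}-P_p(b_k)\to0$ in probability. The gaps between consecutive elements of $D_1$ are filled by arbitrary noncrossing partitions. For large $|z|$ this gives
$$-\sum_{p\ge0}\frac{P_p(x)}{z^{p+1}}=\frac{G_M(z)}{1+xG_M(z)}=\frac1{x+1/G_M(z)} .$$
This function maps the upper half-plane to itself and behaves like $-1/z$ at infinity, so it is the Stieltjes transform of a probability measure. The supports of these measures are bounded uniformly for $|x|\le C_M$. By the method of moments,
$$v_k^*(H(b)-z)^{-1}v_k-\frac1{b_k+1/G_M(z)}\to0\quad\text{in probability.} \tag{15}$$

It remains to restore the other two bands. Let $Z=R(z)-(H(b)-z)^{-1}$. For suitable numbers $\zeta_k$ of modulus one,
$$\sum_{k\in\Lambda_j}|v_k^*Zv_k|=\operatorname{tr}\Big(Z\sum_{k\in\Lambda_j}\zeta_kv_kv_k^*\Big)\le\|Z\|_F\Big(\sum_{k,k'\in\Lambda_j}|v_k^*v_{k'}|^2\Big)^{1/2}.$$
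By (5) and (8), the expectation is at most $C_{z,\theta}\sqrt{\epsilon_M}\,n$.

In the square model $b_k=x_k$ on $\Omega$, and by Lemma 1 all but $O_\theta(\epsilon_M n)$ elements of $\Lambda_j$ lie in $\Omega$. Letting $n\to\infty$ and then $M\to\infty$, we conclude from (15) that, for $k$ uniform on $\Lambda_j$,
$$v_k^*R(z)v_k-\frac1{x_k-z-\mathrm i\gamma}\to0\quad\text{in probability.}$$
The second term is the Stieltjes transform of $\mathcal C_\gamma$ translated by $x_k=nw_k/s$. Since $x_k$ is tight and $\delta\to0$, this proves (ii). ∎

## 6. Sensor Networks with General Densities

Real deployments have boundaries and uneven coverage. In this section the nodes are independent with an arbitrary probability density $f$ on $\mathbb R^d$, $d\ge2$. The quantities $\Delta$ and $s$ are defined as before.

**Theorem 4 (General densities).**

*(i) Let $r\to0$ and $\Delta\to\infty$. In the round model, $\mu_{A/s}$ converges to the law of $f(U)^{(d-1)/2d}Y$, where $U\sim f$ and $Y\sim\mu_d$ are independent. In the square model, it converges to $\mathcal C_\gamma$ with $\gamma=(2/\pi)^{2d-1}/(d-1)!$, for every $f$.*

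*(ii) Let $r>0$ be fixed, in the round model. Then $\mu_{A/s}$ converges to a deterministic symmetric law that depends on $f$ and $r$. This law is not $\delta_0$ if $f$ is bounded away from zero near two points at distance $r$.*

The proof is in Appendix E. As an example, take uniform points in the unit square with $r=1/4$, the radius used for illustration in [1]. The leading eigenvalues have order $n$ and the root mean square eigenvalue has order $n^{1/2}$. By part (ii), the spectral distribution has its nontrivial limit at scale $n^{1/4}$.

## 7. Conclusions

Under (1), geometric graphs on the torus share a deterministic limiting spectral distribution, although typical graphon modes keep their frequencies only up to index $o(n)$. The graphon supplies the tails of this distribution. The bulk follows $\mu_d$ for round neighborhoods and the Cauchy law for square ones.

We describe $\mu_d$ through the moments (14) of its approximations and have no closed form for it. We also do not obtain convergence rates. Our bound on multiplicities is $o(n)$, and we do not decide whether the spectrum is simple in sufficiently high dimension.

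## Appendix A. Proof of Lemma 1

*Round model.* Put $L=N^{1/d}$, so that $rL=(\Delta/t)^{\alpha/d}\to\infty$. The definition of $N$ gives $nr^{(d-1)/2}L^{-(d+1)/2}=t$. Hence $|x_k|\le C|k/L|^{-(d+1)/2}$. When $|k|/L$ is bounded below, (2) gives
$$x_k=\pi^{-1}|k/L|^{-(d+1)/2}\big[\cos\big(2\pi r|k|-(d+1)\pi/4\big)+o(1)\big].$$
Define
$$a_k=x_k\,\psi(Mk/L),\qquad a_k+b_k=x_k\,\psi(k/(ML)),\qquad\Omega=\{k:L/M\le|k|\le2ML\}.$$
For $t=s$ we have $N=n$, and this is (13). The bounds on $b$ and $\Omega$ are immediate. Also, $|\operatorname{supp}a|\le CN/M^d$ for large $n$, and
$$\sum_kh_k^2\le C\sum_{|k|\ge ML}|k/L|^{-d-1}\le CN/M.$$
The sum $\sum_kw_k\psi(k/(ML))$ is the integral of a periodic indicator function against the inverse Fourier transform of $\psi(\cdot/(ML))$. It is therefore bounded by $\|\check\psi\|_{L^1}$. This proves (b).

For (a), apply Lemma 3 with $g=1$. By Weyl's criterion, the pair $(k/L,\ 2\pi r|k|\bmod 2\pi)$ equidistributes when $k/L$ ranges over a fixed annulus. There are $O(N/M^d)$ frequencies with $|k|<L/M$. Those with $|k|>ML$ have $|x_k|<x$ once $M$ is large. Thus the limit in (a) is
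$$\mathbb E\operatorname{vol}\{\xi:\pm\pi^{-1}|\xi|^{-(d+1)/2}\cos\Theta>x\}=cx^{-\alpha}.$$

*Square model.* Partition $\mathbb Z$ into $I_0=\{k:r|k|<1\}$ and $I_q=\{k:2^{q-1}\le r|k|<2^q\}$, $q\ge1$. For $\beta\in\mathbb Z_{\ge0}^d$, put $B_\beta=\prod_iI_{\beta_i}$ and $|\beta|=\sum_i\beta_i$. Write $\Delta/t=\tau2^J$, with $J$ an integer and $\tau\in[1,2)$. Then $J\to\infty$ and $N\sim(n/t)(J\log2)^{d-1}$. By (3),
$$|B_\beta|\le C(n/t)\,2^{|\beta|-J},\qquad|x_k|\le C\,2^{J-|\beta|}\quad(k\in B_\beta). \tag{16}$$

Let $\Omega$ be the union of the boxes with $J-M\le|\beta|\le J+M$, and let $b$ be the restriction of $(x_k)$ to $\Omega$. Let $a$ and $h$ be the restrictions to the boxes with $|\beta|<J-M$ and $|\beta|>J+M$, respectively. At most $(q+1)^{d-1}$ indices have $|\beta|=q$. Summing (16) gives the first three bounds in (b), with $\epsilon_M=CM^{d-1}2^{-M}$.

Sums of $\sin2\pi rk$ over intervals are $O(1/r)$. Summation by parts gives $\sum_{k\in I_q}\sin(2\pi rk)/(\pi k)=O(2^{-q})$ for $q\ge1$, and the case $q=0$ is immediate. Hence $\sum_{k\in B_\beta}w_k=O(2^{-|\beta|})$. This is summable over $\beta$, which gives the fourth bound.

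For (a), pass to a subsequence along which $\tau$ converges, and keep the same name for its limit. Fix an integer $q$. There are $(1+o(1))J^{d-1}/(d-1)!$ indices with $|\beta|=J+q$. All but a vanishing fraction have $\min_i\beta_i\ge\sqrt J$, and by (16) the others are negligible. For the retained indices, $|B_\beta|\sim(2^q/\tau)(n/t)$, and for $k\in B_\beta$,
$$x_k=\tau2^{-q}\prod_{i=1}^d\frac{S_i}{\pi\xi_i},\qquad\xi_i=2^{-\beta_i}r|k_i|,\qquad S_i=\sin(2\pi r|k_i|).$$

Let $k$ be uniform on $B_\beta$. The variables $\xi_i,S_i$ converge jointly to independent variables, with $\xi_i$ uniform on $[1/2,1]$, $S_i$ symmetric and $\mathbb E|S_i|=\kappa$. Indeed, $rk\bmod1$ has the same limiting distribution on every interval of length much larger than $1/r$. This distribution is uniform on a finite subgroup of the circle for fixed rational $r$, and uniform on the circle otherwise.

Using the same letters for the limiting variables, $N^{-1}\sum_{k\in\Omega}\delta_{x_k}$ converges to the symmetric measure $\nu_M$ given by
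$$\int F\,d\nu_M=\frac1{(d-1)!\,(\log2)^{d-1}}\sum_{|q|\le M}\frac{2^q}\tau\,\mathbb E\,F\Big(\frac{\tau2^{-q}Z}{\xi_1}\Big),\qquad Z=\frac{S_1}\pi\prod_{i\ge2}\frac{S_i}{\pi\xi_i}. \tag{17}$$
Take $F\ge0$ with $F(0)=0$, and substitute $y=2^q\xi_1/\tau$. As $M\to\infty$, the sum over $q$ increases to
$$2\,\mathbb E\int_0^\infty F(Z/y)\,dy=\mathbb E|Z|\int_{\mathbb R}F(x)\frac{dx}{x^2},\qquad\mathbb E|Z|=(\kappa/\pi)^d(2\log2)^{d-1}.$$
By (4), $\nu_M$ increases to $\gamma\,dx/(\pi x^2)$ away from zero, whatever the value of $\tau$. Outside $\Omega$, at most $\epsilon_MN$ frequencies have $|x_k|>C2^{-M}$. This proves (a). ∎

## Appendix B. Proof of Lemma 2

Expand the trace over node indices $i_1,\dots,i_p$, with $i_{p+1}=i_1$, and frequencies $k_1,\dots,k_p$:
$$\frac1n\operatorname{tr}\prod_eH(b^e)=n^{-p-1}\sum_{i,k}\ \prod_{e=1}^pb^e_{k_e}\,\exp\big(2\pi\mathrm i\,k_e\cdot(u_{i_e}-u_{i_{e+1}})\big).$$
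Let $\mathcal P$ record which node indices coincide. There are $n^{|\mathcal P|}(1+O(1/n))$ index tuples with this pattern. Identifying the vertices of a directed $p$-cycle according to $\mathcal P$ gives a connected directed multigraph. The expectation of the product of exponentials is $1$ if $(k_e)$ is a circulation on this multigraph, and $0$ otherwise.

Fix a spanning tree. A circulation is determined by its values $y_1,\dots,y_g$ on the remaining $g$ edges, and these values are arbitrary. Expanding in fundamental cycles gives $k_e=\ell_e(y)$, with coefficients in $\{0,\pm1\}$. Constant assignments are circulations, so the coefficients of each $\ell_e$ sum to $1$. Every coordinate occurs among the $\ell_e$, so at most $(Cn)^g$ values of $y$ contribute. This proves (a).

Suppose that every $\ell_e$ is a coordinate. Then the fundamental cycles are edge-disjoint, so they are the only cycles. Any two vertices can then be separated by deleting at most two edges. Two crossing blocks would give four edge-disjoint walks between two distinct vertices. Hence $\mathcal P$ is noncrossing.

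Conversely, let $\mathcal P$ be noncrossing and draw the $p$-cycle as a circle. The convex hulls of the blocks cut the disc into $g$ regions bordering the circle, and the arcs of each region become a directed cycle. These $g$ cycles partition the edges. The tree therefore omits exactly one edge from each, and $\ell_e$ is the coordinate of the cycle containing $e$. The resulting partition of the arcs is the Kreweras complement of $\mathcal P$, and complementation is a bijection of $NC(p)$ [19]. ∎

## Appendix C. Proof of Lemma 3

The function $\Phi$ is homogeneous of degree one. It is real analytic on the complement $U$ of the subspaces $\{\ell=0\}$. These have codimension $d\ge2$, so $U$ is connected.

Choose $\ell$ with $q_\ell\ne0$. The forms are pairwise nonproportional, so there is a point where $\ell$ vanishes and no other form does. At that point $\Phi$ is not differentiable. Hence $\Phi$ is not affine, and some partial derivative $\partial_\iota\Phi$ is nonconstant on $U$. Being analytic, it has level sets of measure zero.

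Let $\mathbf e_\iota$ be the corresponding unit vector and put $T=\lceil1/r\rceil$. Then $T/L\to0$, and $rT$ tends to some $\varrho>0$. For a fixed integer $q$, uniformly for $y/L$ in compact subsets of $U$,
$$r\Phi(y+qT\mathbf e_\iota)=r\Phi(y)+q\varrho\,\partial_\iota\Phi(y/L)+o(1),\qquad F\big((y+qT\mathbf e_\iota)/L\big)=F(y/L)+o(1).$$
Shift the summation variable by $qT\mathbf e_\iota$ and average over $0\le q<K$. The complement of $U$ is a closed null set, so the upper limit of the absolute value of the sum in the lemma is at most
$$\int_{\mathbb R^{dg}}|F(\xi)|\,\Big|\frac1K\sum_{q=0}^{K-1}e^{2\pi \mathrm iq\varrho\,\partial_\iota\Phi(\xi)}\Big|\,d\xi .$$
For almost every $\xi$ we have $\varrho\,\partial_\iota\Phi(\xi)\notin\mathbb Z$. By dominated convergence, the integral tends to zero as $K\to\infty$. ∎

## Appendix D. Proof of Lemma 4

Part (a) is (17) and the computation following it, since $N(s)\sim n$.

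For (b), let $\beta^1,\dots,\beta^g$ index the boxes containing $y_1,\dots,y_g$. By (16) and (17), each box has probability $O_M(J^{1-d})$. Since $d\ge2$, a given coordinate of a box index takes any given value with probability $O_M(1/J)$. So, with probability tending to one,
$$|\beta^l_i-\beta^{l'}_i|\ge\sqrt J\qquad\text{for all }i\text{ and all }l\ne l'.$$

Relabel so that $y_1$ and $y_2$ both occur in $\ell$. On the event above, a single summand dominates each coordinate of $\ell(y)$. The box index $\beta$ of $\ell(y)$ therefore satisfies $\beta_i\ge\max(\beta^1_i,\beta^2_i)-1$ for every $i$. Hence
$$|\beta|\ge\frac12\Big(|\beta^1|+|\beta^2|+\sum_i|\beta^1_i-\beta^2_i|\Big)-d\ \ge\ J-M+\frac d2\sqrt J-d .$$
For large $J$ this exceeds $J+M$, so $\ell(y)\notin\Omega$. ∎

## Appendix E. Proof of Theorem 4

Samples from densities $f$ and $f'$ can be coupled so that the expected fraction of differing nodes is $\|f-f'\|_{L^1}/2$. By the rank inequality, the expected Lévy distance between the spectral distributions is then at most $\|f-f'\|_{L^1}$, at any scale. It suffices to prove convergence and symmetry for an $L^1$-dense class of densities.

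*Part (i).* The proposed limit laws are continuous in $f\in L^1$. So we may assume that $f$ takes positive values $f_1,\dots,f_K$ on finitely many disjoint cubes of side $h$, and vanishes elsewhere. Only $o(n)$ nodes, in probability, lie within distance $r$ of the boundary of a cube. Up to a change of $o(n)$ nodes, the graph is therefore a disjoint union of torus models. The $i$-th model has $\lfloor nf_ih^d\rfloor$ nodes and radius $r/h$, so its parameter $\Delta$ is asymptotically multiplied by $f_i$. This multiplies $s$ by $f_i^{(d-1)/2d}+o(1)$ in the round model and by $1+o(1)$ in the square model. Theorems 2 and 3 give the claim.

*Part (ii), convergence.* Approximate $f$ by a compactly supported density. Place its support in a torus large enough that no edge wraps around, and rescale to $\mathbb T^d$. This changes $s$ by a constant factor. By Fejér's theorem, we may then assume that the density is a trigonometric polynomial. It is bounded, so (7) holds up to a constant factor, and it remains to prove (12).

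In the expansion of Appendix B, each vertex now contributes a Fourier coefficient of $f$, evaluated at the net flow through that vertex. Only finitely many patterns of net flows contribute. For each of them, the flows have the form $k_e=\ell_e(y)+\eta_e$ with fixed vectors $\eta_e$. On the support of (13),
$$|\ell_e(y)+\eta_e|=|\ell_e(y)|+\eta_e\cdot\frac{\ell_e(y)}{|\ell_e(y)|}+o(1).$$
The middle term is a continuous function of $y/L$ there, and can be absorbed into the function $F$ of Lemma 3.

After expanding the cosines, each term is thus either a convergent Riemann sum or tends to zero by Lemma 3. For odd $p$ the phases cannot all cancel, so every term tends to zero. The limiting moments are at most $(C_Mp\sum_k|\hat f(k)|)^p$. Carleman's condition gives (12), with $\mu^M$ symmetric.

*Part (ii), nondegeneracy.* Call a random matrix *negligible* if, for every $\epsilon>0$, it has $o(n)$ singular values above $\epsilon s$, in probability. Submatrices and finite sums of negligible matrices are negligible. Suppose that the limit is $\delta_0$, so that $A$ is negligible. Let $U_1,U_2$ be balls, centered at distance $r$, on which $f$ is bounded away from zero.

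Consider the round model with radius $r$ and $\lfloor c_1n\rfloor$ uniform nodes on a torus of side $4r$. Cut this torus into finitely many small cubes, and split the adjacency matrix into the corresponding blocks. If no two points of a pair of cubes are at distance exactly $r$, their block has rank at most one, apart from a term $-I$ in diagonal blocks. Such a block is negligible.

For any other pair, an isometry carries suitable lifts of the two cubes into $U_1$ and $U_2$, provided the cubes are small enough. For small $c_1>0$, the images of their nodes can be coupled, with high probability, to a subset of the sample from $f$. Their block is then a submatrix of $A$, so it is negligible too. The whole torus matrix is therefore negligible, which contradicts Theorem 2. ∎
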